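\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\tA}{\tilde{A}}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\title{A short proof of asymptotic normality for regression discontinuity estimators with censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a regression discontinuity design with a censored outcome, the treatment effect can be estimated by local linear regression of a transformed response. Cho, Hu and Ghosh (2019) state that the inverse probability of censoring weighted and doubly robust versions of this estimator are asymptotically normal. We give a short proof, based on one scalar central limit theorem and one first-moment inequality for the Kaplan--Meier estimator. The printed theorem needs correction: it has two misprints, and we show that uniform consistency of the nuisance estimators does not imply its conclusion. For the weighted estimator with Kaplan--Meier weights, we need no additional assumption. For the doubly robust estimator, the fitted outcome model must either converge faster than $n^{-2/5}$ or be consistent and fitted on independent data. The threshold $n^{-2/5}$ is sharp.
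\end{abstract}

\section{Introduction}

When treatment is allocated by comparing a covariate with a cutoff, a regression discontinuity (RD) design identifies a causal effect at the cutoff (Hahn, Todd and Van der Klaauw, 2001). For fully observed outcomes, the local linear estimator is well understood. Hahn, Todd and Van der Klaauw (1999) derive a joint limit for the fitted coefficients and then apply the delta method. A shorter route writes the estimator as a weighted sum and conditions on the forcing variable, as in Calonico, Cattaneo and Titiunik (2014) and Imbens and Wager (2019). Noack and Rothe (2024), following an idea of Anderson and Rubin (1949), reduce a fuzzy design to a sharp one by subtracting a multiple of the treatment from the outcome. We borrow both devices.

For censored outcomes, Cho, Hu and Ghosh (2019), henceforth CHG, apply the local linear estimator to a transformed response. They use the inverse probability of censoring weighted (IPCW) transformation of Koul, Susarla and Van Ryzin (1981) and the doubly robust (DR) transformation of Rubin and Van der Laan (2007). Their main result, Theorem 1, asserts asymptotic normality when the transformations are estimated from the data. Its proof adapts six lemmas of Hahn, Todd and Van der Klaauw (1999). Sandqvist (2024), building on Kennedy (2023), and Schuessler et al. (2026) allow more general censoring mechanisms. However, they fit the nuisance functions out of sample, and they assume a finite horizon on which the probability of remaining uncensored is bounded away from zero. CHG do neither.

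The difficulty lies in the Kaplan--Meier weights, which depend on the whole sample and can be large in the right tail. The usual treatment combines the weak convergence theory of Gill (1983) with the ratio bound of Zhou (1991); see Lopez and Patilea (2009). Yang (1992) gives related moment inequalities. We use a more elementary argument. Each transformed response is affine in the reciprocal of the Kaplan--Meier curve, and it uses that curve only while the subject is at risk. On that interval the curve is a function of the other subjects alone. The error in each response can therefore be bounded in mean, and the errors can be added by the triangle inequality. Leave-one-out censoring weights also appear in Ausset, Cl\'emen\c{c}on and Portier (2019), as part of the definition of the estimator; here the estimator is unchanged.

The resulting proof has three lemmas and treats IPCW and DR, sharp and fuzzy, together. It uses no multivariate limit theorem, delta method, weak convergence of processes or empirical process theory. Lemma 1 is standard. Our contribution is Lemmas 2 and 3, together with counterexamples showing that the theorem of CHG cannot be proved exactly as printed. All references to CHG are to the arXiv version of 2019.

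Section 2 recalls the local linear estimator, and Section 3 describes the data. Section 4 states the theorem and the corrections it requires, and Section 5 concludes. The proofs are in the Supplementary Materials.

\section{Review of local linear RD estimation}

Let $W$ be the forcing variable, with density $g$, and let $Z\in\{0,1\}$ be the treatment. We place the cutoff at $0$ and write $[f]=f(0+)-f(0-)$. For a kernel $K$ and bandwidth $h$, put $x_i=W_i/h$. If a line is fitted to responses $V_i$ by kernel-weighted least squares on each side of $0$, the right intercept minus the left intercept is $\sum_i\ell_iV_i$. Here
\begin{equation}\label{eq:weights}
\ell_i=\pm\frac{(\hat\gamma_2^\pm-\hat\gamma_1^\pm x_i)K(x_i)}{nh\{\hat\gamma_0^\pm\hat\gamma_2^\pm-(\hat\gamma_1^\pm)^2\}},
\qquad
\hat\gamma_j^\pm=\frac1{nh}\sum\nolimits_\pm x_i^jK(x_i),
\end{equation}
where $+$ refers to subjects with $W_i\ge0$ and $-$ to those with $W_i<0$. Given responses $\hat Y_i$, the fuzzy and sharp RD estimators are
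\[
\hat\tau_{FRD}=\frac{\sum_i\ell_i\hat Y_i}{\sum_i\ell_iZ_i},\qquad \hat\tau_{SRD}=\sum_i\ell_i\hat Y_i .
\]
With $\gamma_j=\int_0^\infty x^jK(x)\,dx$, define
\[
k(x)=\frac{\gamma_2-\gamma_1x}{\gamma_0\gamma_2-\gamma_1^2}K(x),\qquad
\rho=\frac12\int_0^\infty x^2k(x)\,dx,\qquad
\upsilon=\frac1{g(0)}\int_0^\infty k(x)^2\,dx .
\]
For symmetric $K$, these are the constants $\rho^+=\rho^-$ and $\upsilon^+=\upsilon^-$ of CHG.

\section{Censored outcomes: notation and assumptions}

Let $T$ be the failure time, $C$ the censoring time and $Y=\log T$. The full data are $X=(T,W,Z)$. We observe $n$ independent copies of $O=(\tT,\Delta,W,Z)$, where $\tT=T\wedge C$ and $\Delta=I(T\le C)$. Write
\[
G_0(u)=P(C>u),\quad \Lambda=-\log G_0,\quad \mu(w)=E(Y\mid W=w),\quad p(w)=E(Z\mid W=w).
\]
The target is $\tau=[\mu]/[p]$. ``Near $0$'' means for $0<|w|<w_1$, with $w_1$ fixed. We make the following assumptions; the conditions of CHG from which they come are in parentheses.
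\begin{itemize}
\item[(A1)] $C$ is independent of $X$. Both $T$ and $C$ are positive with continuous distributions, and $P\{G_0(T)>0\mid W=w\}=1$ near $0$. (Conditions 2 and 4, the standing continuity assumption, and C4.)
\item[(A2)] $g$ is continuous and positive in a neighborhood of $0$. The functions $\mu$ and $p$ are twice continuously differentiable near $0$; they and their first two derivatives have finite one-sided limits at $0$; and $[p]\ne0$. (Condition 5 and R1--R3.)
\item[(A3)] $K\not\equiv0$ is continuous, symmetric, nonnegative and supported in some $[-a,a]$, and $nh^5\to1$. (R7 and R8.)
\end{itemize}
Neither $T$ nor $1/G_0(T)$ is assumed to be bounded.

\section{Main results}
\subsection{A linear form of the transformations}

For a working conditional survival function $S$, let $Q(u,w)=E_S(\log T\mid T\ge u,W=w)$. Let $\hat Q$ correspond to the fitted $\hat S$, and $Q^*$ to its possibly misspecified limit $S^*$. CHG take $\hat G$ and $\hat\Lambda$ to be the Kaplan--Meier and Nelson--Aalen estimators for censoring. Their DR response is
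\[
\frac{\Delta Y+(1-\Delta)\hat Q(\tT,W)}{\hat G(\tT)}-\int_{(0,\tT]}\frac{\hat Q(u,W)}{\hat G(u)}\,d\hat\Lambda(u),
\]
and their IPCW response is the case $\hat Q=0$.

Put $A_0=1/G_0$ and $\hat A=1/\hat G$, so that $dA_0=A_0\,d\Lambda$ and $d\hat A=\hat A\,d\hat\Lambda$. From now on $\int_0^t$ denotes integration over $(0,t)$. There are almost surely no ties, and the jump of $\hat A$ at a censored $\tT$ cancels between the two terms above. The response is therefore $\cY(\hat A,\hat Q)$, where
\begin{gather}
\cY(A,Q)=\Delta YA(\tT-)+\Psi(A,Q),\notag\\
\Psi(A,Q)=(1-\Delta)Q(\tT,W)A(\tT-)-\int_0^{\tT}Q(u,W)\,dA(u).\label{eq:psi}
\end{gather}
This also defines the response when the largest observation is censored, so that $\hat G$ vanishes there. In terms of the response $B=\Delta Y+(1-\Delta)Q(\tT,W)$ of Buckley and James (1979),
\begin{equation}\label{eq:linear}
\cY(A,Q)=B+\int_0^{\tT}\{B-Q(u,W)\}\,dA(u).
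\end{equation}

The law of $C$ is $G_0\,d\Lambda$. Hence, for any $f\ge0$, possibly depending on $X$,
\begin{equation}\label{eq:comp}
E\{(1-\Delta)f(\tT)\mid X\}=E\Big\{\int_0^{\tT}f\,d\Lambda\Bigm|X\Big\}=\int_0^TfG_0\,d\Lambda .
\end{equation}
Suppose that $G_0(T)>0$ and $\int_0^T|Q|\,d\Lambda<\infty$, which is needed for $\Psi(A_0,Q)$ to be defined. Then \eqref{eq:comp} and $E(\Delta\mid X)=G_0(T)$ give
\begin{equation}\label{eq:unbiased}
E\{\Psi(A_0,Q)\mid X\}=0,\qquad E\{\cY(A_0,Q)\mid X\}=Y .
\end{equation}

\subsection{Asymptotic normality}

Let $Y_{IPCW}=\cY(A_0,0)$ and $Y_{DR}=\cY(A_0,Q^*)$. The remaining assumption taken from CHG is the following.
\begin{itemize}
\item[(A4)] Each $Y^\circ\in\{Y_{IPCW},Y_{DR}\}$ is well defined, and $E(|Y^\circ|^3\mid W=w)$ is bounded near $0$. The functions $Var(Y^\circ\mid W=w)$ and $Cov(Y^\circ,Z\mid W=w)$ have one-sided limits $\sigma^{2\pm}$ and $\eta^\pm$ at $0$. (R4--R6.)
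\end{itemize}
For the DR estimator we must also say how $\hat Q$ approaches $Q^*$. Define a seminorm by
\[
\|Q\|^3=\sup_{0<|w|<w_1}E\{(1-\Delta)|Q(\tT,W)A_0(\tT)|^3\mid W=w\}.
\]
Either of the next two conditions will do. Both hold trivially if $\hat S=S^*$.
\begin{itemize}
\item[(Q1)] $|\hat Q-Q^*|(u,w)\le\epsilon_nq(u,w)$ for $u\le\max_i\tT_i$ and $w$ near $0$. Here $\epsilon_n=o_p(n^{-2/5})$, and $q$ is a fixed function with $E\{\int_0^Tq(u,W)\,d\Lambda(u)\mid W=w\}$ bounded near $0$.
\item[(Q2)] $\hat Q$ is independent of the sample, and $\|\hat Q-Q^*\|=o_p(1)$.
\end{itemize}
With $p^\pm=p(0\pm)$, let
\[
\varphi=\frac{\rho\,([\mu'']-\tau[p''])}{[p]},\qquad
\Sigma=\frac{\upsilon}{[p]^2}\sum_\pm\big\{\sigma^{2\pm}-2\tau\eta^\pm+\tau^2p^\pm(1-p^\pm)\big\}.
\]
We write $\Sigma^{IPCW}$ or $\Sigma^{DR}$ according to the choice of $Y^\circ$.

\begin{thm}\label{thm:main}
Assume (A1)--(A4), and let $\hat G$ be the Kaplan--Meier estimator. Then
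\[
n^{2/5}\{\hat\tau_{FRD}^{IPCW}(\hat G)-\tau\}-\varphi\dto N(0,\Sigma^{IPCW}).
\]
If (Q1) or (Q2) holds, then also
\[
n^{2/5}\{\hat\tau_{FRD}^{DR}(\hat G,\hat S)-\tau\}-\varphi\dto N(0,\Sigma^{DR}).
\]
Both statements remain true with $G_0$ in place of $\hat G$.
\end{thm}

In a sharp design $Z=I(W\ge0)$, so $\sum_i\ell_iZ_i=1$ and the fuzzy and sharp estimators coincide. This gives the corollary of CHG.

\begin{corollary}
In a sharp design, Theorem \ref{thm:main} holds for $\hat\tau_{SRD}$ with $\tau=[\mu]$, $\varphi=\rho[\mu'']$ and $\Sigma=\upsilon(\sigma^{2+}+\sigma^{2-})$.
\end{corollary}

Theorem \ref{thm:main} differs from the printed statement in three ways. First, CHG put the constant $\varphi$ inside the factor $n^{2/5}$, which would make the estimator inconsistent whenever $\varphi\neq0$. Second, their variance divides $\sigma^{2\pm}$ by $[p]$ instead of $[p]^2$. These are misprints: the correct forms appear at the end of their proof and in their Section 4.4, respectively.

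The third difference is substantive. Their conditions C6 and C7 ask only that $\hat G$ and $\hat S$ be uniformly consistent, and their Lemmas 2 and 3 absorb the resulting $o_p(1)$ error into a remainder of order $o(h^2)$. Their condition R9 does not justify this. It asks that expectations such as $E\{I(W_1\ge0)K(x_1)V_n\}$ stay bounded when $V_n=o_p(1)$. Required of all such $V_n$, it never holds, as $V_n=nI(|W_1|\le ah)$ shows. Required only of the errors in the responses, it is too weak, by the next result.

\begin{thm}\label{thm:counter}
There is a model with $\varphi=0$, satisfying conditions C1--C5 and R1--R8 of CHG, in which the following holds. Let $0<\epsilon_n\to0$ and $n^{2/5}\epsilon_n\to\lambda\in(0,\infty]$.
\begin{itemize}
\item[(a)] There are survival functions $G_n$ with $\sup|G_n-G_0|\le\epsilon_n$ such that the IPCW limit fails for $\hat G=G_n$.
\item[(b)] There is an estimator $\hat S$ with $\sup|\hat S-S^*|\le\epsilon_n$ and $\sup|\hat Q-Q^*|\le\epsilon_n$ such that the DR limit fails, whether $\hat G$ is $G_0$ or the Kaplan--Meier estimator.
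\end{itemize}
In (a), and in (b) with $\hat G=G_0$, the errors in the responses are uniformly $O(\epsilon_n)$, so they satisfy R9.
\end{thm}

In particular, $o_p(n^{-2/5})$ in (Q1) cannot be relaxed to $O(n^{-2/5})$.

\section{Conclusion}

The third moment condition of CHG is enough to make the Kaplan--Meier error negligible, with no truncation of follow-up and no sample splitting. The IPCW estimator is therefore asymptotically normal under their assumptions on the data alone. The DR estimator also needs a condition on the fitted outcome model, and Theorem \ref{thm:counter} shows that some such condition is unavoidable. Section A reduces (Q1) to a rate for the fitted parameters in the lognormal and log-logistic models that CHG use in their data analysis. We have not verified (Q1) for Cox or tree-based fits.

\appendix
\section*{Supplementary Materials}

\section{Condition (Q1) for accelerated failure time models}

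This section is not used in the proofs. Consider the working model $\log T=m+\sigma\varepsilon$, where $m=\beta^Tb(w)$ and $b$ is bounded near $0$. Then $Q=m+\sigma\psi(z)$, with $z=(\log u-m)/\sigma$ and $\psi(z)=E(\varepsilon\mid\varepsilon>z)$. Hence
\[
\partial Q/\partial m=1-\psi'(z),\qquad \partial Q/\partial\sigma=\psi(z)-z\psi'(z).
\]
For normal errors $\psi$ is the normal hazard function, and for logistic errors $\psi(z)=z+(1+e^z)\log(1+e^{-z})$. In both cases $\psi$ and $z\psi'$ vanish at $-\infty$, while $\psi-z$ and $z(1-\psi')$ stay bounded at $+\infty$. Both derivatives are thus bounded.

It follows that (Q1) holds with $q=1$ if $(\hat\beta,\hat\sigma)$ converges at rate $o_p(n^{-2/5})$ to a limit with $\sigma^*>0$, and $E\{\Lambda(T)\mid W=w\}$ is bounded near $0$. The last requirement follows from (A4) when $G_0(1)>0$, because $E(|Y_{IPCW}|^3\mid X)=|\log T|^3e^{2\Lambda(T)}$.

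\section{Proofs of the asymptotic results}

Assume (A1)--(A4). Let $\mathcal I=\{i:|W_i|\le ah\}$, so that $\ell_i=0$ for $i\notin\mathcal I$. We write $P_h$ and $E_h$ for probability and expectation given $1\in\mathcal I$, an event whose probability is of exact order $h$. Note that $\sqrt{nh}\sim h^{-2}\sim n^{2/5}$.

\begin{lemma}\label{lem:clt}
We have $\max_i|\ell_i|=O_p\{(nh)^{-1}\}$. Moreover, let $(V_i,W_i)$ be independent copies of $(V,W)$. Suppose that $m(w)=E(V\mid W=w)$ is as smooth as $\mu$ in (A2), that $Var(V\mid W=w)$ has one-sided limits $s_\pm^2$ at $0$, and that $E(|V|^3\mid W=w)$ is bounded near $0$. Then
\[
n^{2/5}\Big(\sum_i\ell_iV_i-[m]\Big)\dto N\big(\rho[m''],\,\upsilon(s_+^2+s_-^2)\big).
\]
\end{lemma}

\begin{proof}
For bounded $f$ of compact support, $(nh)^{-1}\sum_if(x_i)\pto g(0)\int f$, since the mean converges and the variance is $O\{(nh)^{-1}\}$. Applied to \eqref{eq:weights}, this gives $nh\,\ell_i=\pm k(|x_i|)/g(0)+o_p(1)$ uniformly over $\mathcal I$, which proves the first claim. Applied again, it gives $\sum_i|\ell_i|=O_p(1)$ and
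\begin{equation}\label{eq:wlim}
\sum\nolimits_\pm\ell_ix_i^2\pto\pm2\rho,\qquad nh\sum\nolimits_\pm\ell_i^2\pto\upsilon .
\end{equation}
By \eqref{eq:weights}, $\sum_\pm\ell_i=\pm1$ and $\sum_\pm\ell_ix_i=0$. Taylor expansion on each side of $0$ therefore yields
\[
\sum_i\ell_im(W_i)=[m]+h^2\rho[m'']+o_p(h^2).
\]
Given all the $W_i$, the variables $\sqrt{nh}\,\ell_i\{V_i-m(W_i)\}$ are independent and centered. Their variances sum to $\upsilon(s_+^2+s_-^2)+o_p(1)$, and their third absolute moments sum to $O_p\{(nh)^{-1/2}\}$. By Lyapunov's theorem (or Chebyshev's inequality if the limiting variance is $0$), the conditional characteristic function of their sum converges in probability to that of $N(0,\upsilon(s_+^2+s_-^2))$. Taking expectations completes the proof.
\end{proof}

We use the following standard facts (Fleming and Harrington, 1991, Chapters 1 and 2). For a group of subjects, let $N(u)$ count those censored by time $u$, and let $R(u)$ count those with $\tT_j\ge u$. If $F$ is predictable, then $E\int|F|\,dN=E\int|F|R\,d\Lambda$. When this is finite, $\int F\,(dN-R\,d\Lambda)$ is a martingale, and its second moment equals $E\int F^2R\,d\Lambda$ whenever the latter is finite. The same holds for a single subject given $X$.

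Take the group to be subjects $2,\dots,n$, and define, with $0/0=0$,
\[
\tA(t)=\prod_{u\le t}\Big\{1+\frac{dN(u)}{R(u)}\Big\}\le2^n .
\]
This process is independent of $O_1$. Before $\tT_1$, subject 1 is at risk and uncensored, so the factors of $\hat G$ are $1-dN/(1+R)$. Hence
\begin{equation}\label{eq:loo}
\hat A(u)=\tA(u)\quad\text{for all }u<\tT_1 .
\end{equation}
Let $H(u)=P(\tT\ge u)=P(T\ge u)e^{-\Lambda(u)}$ and $\delta=(nH)^{-1/2}$. Since $P(T\ge u)$ is nonincreasing, for $\alpha\ge0$ and $\beta>0$ we have
\begin{equation}\label{eq:geom}
\int_0^tA_0^\alpha H^{-\beta}\,d\Lambda\le\frac{A_0(t)^\alpha H(t)^{-\beta}}{\alpha+\beta}.
\end{equation}

\begin{lemma}\label{lem:km}
Let $H(t)>0$ and let $f$ be a nonrandom measurable function.
\begin{itemize}
\item[(i)] $E\tA(t-)\le A_0(t)$ and $E\int_0^t|f|\,d\tA\le\int_0^t|f|\,dA_0$.
\item[(ii)] If $\int_0^tf^2\,d\Lambda<\infty$, then
\[
E\Big|\int_0^tf\,d(\tA-A_0)\Big|\le6\int_0^t|f|A_0\delta\,d\Lambda+\Big(2\int_0^tf^2A_0^2\delta^2\,d\Lambda\Big)^{1/2}.
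\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\tA_-$ for the left limit. Since $d\tA=\tA_-\,dN/R$, we have $E\int_0^t|f|\,d\tA\le\int_0^t|f|\,E\tA_-\,d\Lambda$. With $f=1$, Gronwall's inequality gives $E\tA_-\le e^\Lambda=A_0$, and (i) follows.

For (ii), $R(u)$ is binomial with parameters $n-1$ and $H(u)$, so
\[
E\frac1{1+R}=\frac{1-(1-H)^n}{nH}\le\delta^2 .
\]
Thus $P(R=0)\le\min(1,\delta^2)\le\delta$ and $E\{I(R>0)/R\}\le2\delta^2$. Integrate $f$ against
\[
d(\tA-A_0)=(\tA_--A_0)\frac{dN}{R}-A_0I(R=0)\,d\Lambda+A_0\frac{I(R>0)}{R}(dN-R\,d\Lambda).
\]
Bound the first two terms in $L^1$ and the third in $L^2$. With $\zeta=E|\tA_--A_0|$, this gives
\begin{equation}\label{eq:self}
E\Big|\int_0^tf\,d(\tA-A_0)\Big|\le\int_0^t|f|(\zeta+A_0\delta)\,d\Lambda+\Big(2\int_0^tf^2A_0^2\delta^2\,d\Lambda\Big)^{1/2}.
\end{equation}
For $f=1$ the left side is $\zeta(t)$ itself. Let $\kappa=\sup_{[0,t]}\zeta/(A_0\delta)$, which is finite. Applying \eqref{eq:self} with $f=1$ and \eqref{eq:geom} at each time up to $t$ gives $\kappa\le\frac23(\kappa+1)+1$, that is, $\kappa\le5$. Substituting $\zeta\le5A_0\delta$ in \eqref{eq:self} proves (ii).
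\end{proof}

\begin{lemma}\label{lem:plug}
We have $\|Q^*\|<\infty$. Moreover, there are constants $r_n\to0$ such that, for large $n$ and every nonrandom $Q$ with $\|Q\|<\infty$,
\[
\sqrt{nh}\,E_h|\cY_1(\hat A,Q)-\cY_1(A_0,Q)|\le r_n(1+\|Q\|).
\]
\end{lemma}

\begin{proof}
Given $X$, the variable $Y_{DR}-Y_{IPCW}=\Psi(A_0,Q^*)$ is the final value of the single-subject martingale with $F=Q^*A_0$. The only jump of this martingale is $(1-\Delta)Q^*(\tT,W)A_0(\tT)$, and a jump is at most twice the maximal absolute value. Doob's inequality, $E\sup|M|^3\le(3/2)^3E|M(\infty)|^3$, and (A4) now give $\|Q^*\|<\infty$.

For the second claim, call the difference $e$ and drop the subscript 1. By \eqref{eq:linear} and \eqref{eq:loo}, $e=\int_0^{\tT}f\,d(\tA-A_0)$ with $f=B-Q(\cdot,W)$. Both $f$ and $\tT$ are fixed given $O$, so Lemma \ref{lem:km} applies conditionally. Put $\omega=h/H=nh\delta^2$ and
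\[
\xi^3=\int_0^{\tT}|fA_0|^3\,d\Lambda,\qquad U=\omega(\tT)^{3/4},\qquad L=\int_0^{\tT}\omega^{3/4}\,d\Lambda .
\]
Then $L\le\frac43U$ by \eqref{eq:geom}, and $\int_0^{\tT}\omega^3\,d\Lambda\le U^3L$ because $\omega$ is nondecreasing. Lemma \ref{lem:km}(ii) and H\"older's inequality give
\[
\sqrt{nh}\,E(|e|\mid O)\le6\,\xi L^{2/3}+\sqrt2\,\xi(U^3L)^{1/6}\le9\,\xi U^{1/2}L^{1/6}.
\]
By H\"older's inequality once more,
\[
\sqrt{nh}\,E_h|e|\le9\,(E_h\xi^3)^{1/3}(E_hU)^{1/2}(E_hL)^{1/6}.
\]
We bound the three factors. The last two do not involve $Q$.

First, $\xi^3\le\frac43|BA_0(\tT)|^3+4\int_0^{\tT}|QA_0|^3\,d\Lambda$. By \eqref{eq:comp}, $E_h\xi^3\le\frac43E_h|Y_{IPCW}|^3+6\|Q\|^3$, and the first term is bounded by (A4).

Second, $P_h\le(c/h)P$ for some constant $c$, and $H(\tT)$ is uniform on $(0,1)$ under $P$. Hence $P_h\{\omega(\tT)\ge y\}\le c/y$ for all $y>0$, and $E_hU$ is bounded.

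Third, $E_hL=\int_{\{H>0\}}P_h(\tT\ge u)\,\omega(u)^{3/4}\,d\Lambda(u)$, and the integrand tends to $0$ pointwise as $h\to0$. Since
\[
P_h(\tT\ge u)\le\min\{G_0(u),\,c/\omega(u)\}\le G_0(u)^{1/4}\{c/\omega(u)\}^{3/4},
\]
the integrand is dominated by $c^{3/4}e^{-\Lambda/4}$, which is $d\Lambda$-integrable. Thus $E_hL\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat IPCW as the case $\hat Q=Q^*=0$. Let $\hat Y_i=\cY_i(\hat A,\hat Q)$ and $Y_i^\circ=\cY_i(A_0,Q^*)$. Then
\[
\hat\tau_{FRD}-\tau=\frac{\sum_i\ell_i(Y_i^\circ-\tau Z_i)+\sum_i\ell_i(\hat Y_i-Y_i^\circ)}{\sum_i\ell_iZ_i}.
\]
By Lemma \ref{lem:clt}, the denominator tends to $[p]$ in probability. By \eqref{eq:unbiased}, $V=Y^\circ-\tau Z$ has regression function $m=\mu-\tau p$, for which $[m]=0$. Its limiting variances are $s_\pm^2=\sigma^{2\pm}-2\tau\eta^\pm+\tau^2p^\pm(1-p^\pm)$. The theorem therefore follows from Lemma \ref{lem:clt} and Slutsky's theorem once we show that
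\begin{equation}\label{eq:goal}
\sum_i\ell_i(\hat Y_i-Y_i^\circ)=o_p(n^{-2/5}).
\end{equation}

If the pairs $(e_i,W_i)$ have a common law, then $E\sum_{i\in\mathcal I}|e_i|=O(nh)E_h|e_1|$. The bound on $\max_i|\ell_i|$ and Markov's inequality give
\begin{equation}\label{eq:markov}
\sum_i|\ell_ie_i|=O_p(E_h|e_1|),
\end{equation}
whatever the dependence among the $e_i$. Put $D=\hat Q-Q^*$.

Under (Q1), write $\hat Y_i-Y_i^\circ=\{\cY_i(\hat A,Q^*)-\cY_i(A_0,Q^*)\}+\Psi_i(\hat A,D)$. The first term contributes $o_p(n^{-2/5})$ to \eqref{eq:goal}, by Lemma \ref{lem:plug} and \eqref{eq:markov}. By \eqref{eq:psi}, the second is at most $\epsilon_ne_i$ in absolute value, where
\[
e_i=(1-\Delta_i)q(\tT_i,W_i)\hat A(\tT_i-)+\int_0^{\tT_i}q(u,W_i)\,d\hat A(u).
\]
By \eqref{eq:loo}, Lemma \ref{lem:km}(i) and \eqref{eq:comp}, $E_he_1\le2E_h\int_0^{T_1}q(u,W_1)\,d\Lambda(u)=O(1)$. So the second term contributes $\epsilon_nO_p(1)=o_p(n^{-2/5})$.

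Under (Q2), condition on $\hat Q$ and write $\hat Y_i-Y_i^\circ=\{\cY_i(\hat A,\hat Q)-\cY_i(A_0,\hat Q)\}+\Psi_i(A_0,D)$. The first term is handled as before, since $\|\hat Q\|\le\|Q^*\|+o_p(1)$. Given also the $W_i$, the variables $\Psi_i(A_0,D)$, $i\in\mathcal I$, are independent and centered. By the martingale second moment formula, \eqref{eq:comp} and Jensen's inequality, their variances are
\[
E\{(1-\Delta_i)D(\tT_i,W_i)^2A_0(\tT_i)^2\mid W_i,\hat Q\}\le\|D\|^2 .
\]
Their weighted sum thus has conditional variance at most $\|D\|^2\sum_i\ell_i^2$, which is $o_p(n^{-4/5})$ by \eqref{eq:wlim}. This proves \eqref{eq:goal}.

If $G_0$ replaces $\hat G$, the first term of each decomposition vanishes and the bounds on the second are unchanged.
\end{proof}

The reduction to \eqref{eq:goal} does not use the form of $\hat G$. For example, \eqref{eq:markov} with $e_i=Y_i^\circ$ shows that the IPCW limit holds for any estimator with $\max_{i\in\mathcal I}\Delta_i|G_0(T_i)/\hat G(T_i)-1|=o_p(n^{-2/5})$.

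\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $W$ be uniform on $(-1,1)$ and $p(w)=\frac14+\frac12I(w\ge0)$. Let $T=(1+Z)T^{(0)}$, with $T^{(0)}$ uniform on $(1,2)$ and independent of $(W,Z)$. Let $C$ be standard exponential and independent of $X$, and take $K$ and $h$ as in (A3). Take $S^*(u\mid w)=\min(1,1/u)$. Under $S^*$ the logarithm of the failure time is standard exponential, so $Q^*(u,w)=1+\max(0,\log u)$.

Here $1\le T\le4$, and $G_0$ and $S^*$ are bounded away from $0$ on $[0,4]$. The law of $(T,C,Z)$ given $W=w$ is constant on each side of $0$. The integrability conditions C1--C5 and the smoothness and moment conditions R1--R6 follow. The responses $Y^\circ$ are bounded, $\tau=\log2$ and $\varphi=0$.

For (a), let $G_n(u)=G_0(u)/\{1+\epsilon_n\min(u,1)\}$. Using $G_n$ in place of $G_0$ multiplies every IPCW response, and hence the estimator, by $1+\epsilon_n$. The estimator changes by $\epsilon_n\{\log2+o_p(1)\}$.

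For (b), let $b(w)=1$ if $w=W_i\ge0$ for some censored subject $i$, and $b(w)=0$ otherwise. Define
\[
\hat S(u\mid w)=\min\big(1,\,u^{-1/\{1+\epsilon_nb(w)\}}\big).
\]
Then $\hat Q=Q^*+\epsilon_nb(w)$. Also $|\hat S-S^*|\le\epsilon_n$, because $0\le e^{-y}-e^{-(1+\epsilon)y}\le\epsilon ye^{-y}\le\epsilon$ for $y\ge0$. By \eqref{eq:linear}, replacing $Q^*$ with $\hat Q$ raises the $i$th response by exactly $\epsilon_n(1-\Delta_i)I(W_i\ge0)$, for either choice of $A$. By Lemma \ref{lem:clt}, the estimator changes by $\epsilon_n\{2P(\Delta=0\mid W\ge0)+o_p(1)\}$.

In both cases the unperturbed estimator obeys Theorem \ref{thm:main}. The limit of $n^{2/5}(\hat\tau_{FRD}-\tau)$ is therefore shifted by a positive multiple of $\lambda$ if $\lambda<\infty$, and the sequence diverges in probability if $\lambda=\infty$.
\end{proof}

\begin{thebibliography}{}
\bibitem{AR} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. {\em Annals of Mathematical Statistics} {\bf 20}, 46--63.
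\bibitem{ACP} Ausset, G., Cl\'emen\c{c}on, S. and Portier, F. (2019). Empirical risk minimization under random censorship: theory and practice. arXiv:1906.01908.
\bibitem{BJ} Buckley, J. and James, I. (1979). Linear regression with censored data. {\em Biometrika} {\bf 66}, 429--436.
\bibitem{CCT} Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. {\em Econometrica} {\bf 82}, 2295--2326.
\bibitem{CHG} Cho, Y., Hu, C. and Ghosh, D. (2019). Analysis of regression discontinuity designs using censored data. arXiv:1908.03646.
\bibitem{FH} Fleming, T. R. and Harrington, D. P. (1991). {\em Counting Processes and Survival Analysis}. Wiley.
\bibitem{Gill} Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. {\em Annals of Statistics} {\bf 11}, 49--58.
\bibitem{HTV99} Hahn, J., Todd, P. and Van der Klaauw, W. (1999). Evaluating the effect of an antidiscrimination law using a regression-discontinuity design. NBER Working Paper 7131.
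\bibitem{HTV01} Hahn, J., Todd, P. and Van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. {\em Econometrica} {\bf 69}, 201--209.
\bibitem{IW} Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. {\em Review of Economics and Statistics} {\bf 101}, 264--278.
\bibitem{Ken} Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. {\em Electronic Journal of Statistics} {\bf 17}, 3008--3049.
\bibitem{KSV} Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. {\em Annals of Statistics} {\bf 9}, 1276--1288.
\bibitem{LP} Lopez, O. and Patilea, V. (2009). Nonparametric lack-of-fit tests for parametric mean-regression models with censored data. {\em Journal of Multivariate Analysis} {\bf 100}, 210--230.
\bibitem{NR} Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression discontinuity designs. {\em Econometrica} {\bf 92}, 687--711.
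\bibitem{RV} Rubin, D. and Van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. {\em International Journal of Biostatistics} {\bf 3}(1).
\bibitem{San} Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, revised 2026.
\bibitem{SSTW} Schuessler, M., Sverdrup, E., Tibshirani, R. and Wager, S. (2026). Nonparametric regression discontinuity designs with survival outcomes. arXiv:2604.03502.
\bibitem{Yang} Yang, S. (1992). Some inequalities about the Kaplan--Meier estimator. {\em Annals of Statistics} {\bf 20}, 535--544.
\bibitem{Zhou} Zhou, M. (1991). Some properties of the Kaplan--Meier estimator for independent nonidentically distributed random variables. {\em Annals of Statistics} {\bf 19}, 2266--2274.
\end{thebibliography}
\end{document}
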